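\documentclass{llncs}
\usepackage{latexsym,amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\nm}[1]{\overline{#1}}
\newcommand{\lpo}{>_{\mathrm{lpo}}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\num}{\mathit{num}}
\begin{document}
\title{Monotone norms versus general orderings: $\omega$-termination is $\Sigma^1_1$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how hard it is to replace a general ordering, in a termination
proof, by a norm built from monotone functions on the natural numbers. For
finite term rewrite systems, the existence of a strictly monotone norm
($\omega$-termination) is $\Sigma^1_1$-complete, even among linear systems
oriented by a Knuth--Bendix ordering. One such system has monotone norms, but
each of them outgrows every hyperarithmetical function. In particular, none is
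computable. The same holds for monotone level mappings of logic programs with
ground queries, even for programs that are order-acceptable by a lexicographic
path ordering and have derivations of linear length.

We also find the point at which the difficulty disappears. For an infinite
ordinal $\alpha$, the existence of a strictly monotone interpretation of a
finite rewrite system in a well-order of type at most $\alpha$ is
$\Sigma^1_1$-complete if $\alpha$ is below the small Veblen ordinal, and
$\Pi^0_1$-complete otherwise.
\end{abstract}

\section{Introduction}
Two proof methods may apply to the same program and still differ greatly in
the effort needed to find the proof. Termination analysis offers a good
instance. In logic programming, terms are traditionally measured by a
{\em norm} and atoms by a {\em level mapping}, both with values in the natural
numbers~\cite{AP}. In term rewriting, it is just as common to compare terms by
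a general well-founded ordering, such as a path ordering or the Knuth--Bendix
ordering.

De Schreye and Serebrenik~\cite{DS} brought general orderings into the direct
analysis of logic programs. They supported this step by examples for which a
simple ordering suffices, while the norms they could find were complicated.
They regarded the advantage as a practical one only, since every terminating
program has some level mapping, namely the depth of its derivation trees.

That level mapping, however, is not of the kind an analyser searches for. An
analyser assigns a {\em monotone} function to every symbol and measures terms
by composing these functions. The functions were linear at first~\cite{DDV},
and later polynomial~\cite{Polytool}. One might hope that ever richer classes
of functions will eventually supply a monotone norm whenever one exists, at
least for programs that a simple ordering can handle. The work of
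Hofbauer~\cite{Hofbauer} and Weiermann~\cite{Weiermann} points in this
direction: they bounded the derivations of rewrite systems oriented by path
orderings by means of computable interpretations in the natural numbers.

This paper shows that the hope fails. We allow arbitrary monotone functions,
and obtain the following results for finite systems and programs.
\begin{itemize}
\item Finding a monotone norm is exactly as hard as finding an infinite path in
a computable, infinitely branching tree. For every such tree there is a linear
rewrite system, oriented by a Knuth--Bendix ordering, whose monotone norms and
the paths of the tree can be computed from each other
(Theorem~\ref{thm:trs}). So the existence of a monotone norm, known as
$\omega$-termination, is $\Sigma^1_1$-complete, and some systems have monotone
norms but no computable, or even hyperarithmetical, one.
\item The same is true of monotone level mappings for logic programs with
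ground queries, even if a lexicographic path ordering proves termination by the
method of~\cite{DS} (Theorem~\ref{thm:lp}). Weak monotonicity, ignored argument
positions and arbitrary interargument relations do not help.
\item For strictly monotone interpretations in well-orders, the problem stays
$\Sigma^1_1$-complete under every infinite bound on the order type below the
small Veblen ordinal. From that ordinal on it is $\Pi^0_1$-complete
(Theorem~\ref{thm:ord}).
\end{itemize}

Undecidability of $\omega$-termination is due to Geser~\cite{Geser}; see
also~\cite{GMOZ}. Termination itself is $\Pi^0_2$-complete~\cite{EGSZ}. Thus,
asking whether a system has a monotone norm is far harder than asking whether
it terminates. The source of the difficulty can already be seen in an example
of Zantema~\cite{Zantema94}.

\begin{example}\label{ex:z}
The rule
\[ s(c(x)) \to c(s(s(x))) \]
is oriented by a Knuth--Bendix ordering in which $s$ has weight zero. Suppose
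that strictly increasing functions $s$ and $c$ on $\N$ made it decrease. Then
$s^n(c(x)) > c(s^{2n}(x)) \geq s^{2n}(x)$, and so $c(x) > s^n(x)$, for all
$n\geq 1$. In $\N$ this forces $s(x)=x$, and then the rule does not decrease.
$\hfill\Box$\end{example}

Besides making the rules decrease, a norm must meet a requirement that no rule
mentions: an increasing sequence has to overtake every value
{\em eventually}. We use this requirement to make the norm choose an infinite
set of numbers, and we use rules to examine its choice.

Section~\ref{sec:prel} collects the notions we need. Section~\ref{sec:trs}
contains the main construction. We apply it to logic programs in
Section~\ref{sec:lp} and to larger order types in Section~\ref{sec:ord}.
Section~\ref{sec:concl} discusses related work and the limits of the results.

\section{Preliminaries}\label{sec:prel}

\subsection{Norms and orderings}
For term rewriting we refer to~\cite{BN}. All signatures are finite and contain
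a constant, and all rewrite systems are finite. A system is {\em linear} if no
side of a rule contains a variable twice.

\begin{definition}
An {\em interpretation} in a non-empty totally ordered set $A$ assigns a
function $f_A:A^n\to A$ to every $n$-ary symbol $f$. The value of a ground term
$t$ is denoted by $\|t\|$. The interpretation is
\begin{itemize}
\item {\em monotone} if each $f_A$ is strictly increasing in each argument, and
{\em weakly monotone} if each $f_A$ is non-decreasing in each argument;
\item {\em compatible} with a system $R$ if, for every rule $l\to r$ of $R$ and
all values of the variables, the value of $l$ exceeds the value of $r$;
\item {\em ground-compatible} with $R$ if $\|l\theta\|>\|r\theta\|$ for all
ground instances of the rules.
\end{itemize}
A {\em norm} is an interpretation in $\N$. A {\em monotone norm for $R$} is a
monotone norm compatible with $R$. If one exists, $R$ is called
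{\em $\omega$-terminating}~\cite{Zantema94}.
\end{definition}

When constructing norms we use the positive integers, which are
order-isomorphic to $\N$. Given an interpretation, we write $t\succ t'$ for
$\|t\|>\|t'\|$, and $t\succeq t'$ for $\|t\|\geq\|t'\|$.

We use two general orderings, both based on a total precedence on the symbols.
In the {\em lexicographic path ordering} (lpo), a term $t$ is greater than
$t'$ if some argument of $t$ is greater than or equal to $t'$. It is also
greater if it is greater than all arguments of $t'$ and either its root has
higher precedence, or the roots agree and $t$ has the greater argument at the
first position where the terms differ.

In the {\em Knuth--Bendix ordering} (kbo), symbols have non-negative weights.
Variables weigh $1$, constants weigh at least $1$, and a unary symbol of weight
$0$ must have the highest precedence. A term $t$ is greater than $t'$ if no
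variable occurs more often in $t'$ than in $t$, and either $t$ has greater
total weight, or the weights are equal and one of the following holds: $t'$ is
a variable and $t=s^n(t')$ for a unary $s$ and $n>0$; the root of $t$ has higher
precedence; the roots agree and $t$ has the greater argument at the first
position where the terms differ.

\subsection{Logic programs}
We consider definite programs in which every variable in the body of a clause
occurs in its head. Queries are ground atoms. All calls are then ground, and
order-acceptability with respect to the set of these queries~\cite{DS} takes
the following form.

\begin{definition}\label{def:acc}
A program $P$ is {\em order-acceptable} by a well-founded ordering $>$ on
ground atoms if $H>B_i$ holds for every ground instance
$H\leftarrow B_1,\ldots,B_n$ of a clause and every $i$ such that the predicates
of $H$ and $B_i$ are mutually recursive and
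$P\models B_1\wedge\ldots\wedge B_{i-1}$.
\end{definition}

Such an ordering exists if and only if all ground atoms LD-terminate, that is,
terminate under the left-to-right selection rule~\cite{DS}. In practice the
premise $P\models B_j$ is replaced by membership in a {\em valid interargument
relation}, which is a set containing all true atoms of the predicate. This can
only add to the required decreases. Hence a lower bound for
Definition~\ref{def:acc} applies to every choice of such relations.

A {\em (weakly) monotone level mapping} has the form
\[ |p(t_1,\ldots,t_n)| = p_{\N}(\|t_1\|,\ldots,\|t_n\|), \]
where the norm and the functions $p_{\N}$ are (weakly) monotone. It is a level
mapping {\em for} $P$ if $P$ is order-acceptable by the ordering it induces.
The weakly monotone case includes list-length, term-size, all polynomials with
natural coefficients, and functions that ignore some arguments.

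\subsection{Trees}
A {\em tree} is a set of finite sequences of natural numbers that is closed
under prefixes. A {\em path} is a function $\pi:\N\to\N$ all of whose finite
prefixes lie in the tree. We say that $X$ {\em computes} $Y$ if $Y$ is
computable with an oracle for $X$.

A property is $\Sigma^1_1$ if it can be expressed by an existential quantifier
over functions, followed by an arithmetical condition. A function is
{\em hyperarithmetical} if it is computed by the iterated halting problem
$\emptyset^{(\gamma)}$ for some computable ordinal $\gamma$. We need four known
facts; for background see~\cite{Sacks}.

\begin{description}
\item[(T1)] For every $\Sigma^1_1$ set $X\subseteq\N$ there are uniformly
computable trees $T_n$ such that $n\in X$ if and only if $T_n$ has a path
(Kleene).
\item[(T2)] For every $\Sigma^0_3$ set $X\subseteq\N$ there are uniformly
computable trees $T_n$ such that $n\in X$ if and only if $T_n$ has a computable
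path~\cite{CR}.
\item[(T3)] For every computable ordinal $\gamma$ there is a computable tree
whose only path is Turing equivalent to $\emptyset^{(\gamma)}$~\cite{JM,Sacks}.
\item[(T4)] There is a computable tree that has a path, and each of whose paths
eventually dominates every hyperarithmetical function.
\end{description}

To obtain (T4), consider the class of functions $k$ that eventually dominate
all hyperarithmetical functions. It is non-empty, and it is $\Sigma^1_1$ by
Kleene's theorem on quantification over hyperarithmetical functions. By the
normal form theorem, these $k$ are the first components of the paths
$n\mapsto\langle k(n),k'(n)\rangle$ of a computable tree. Cantor's pairing
function satisfies $\langle x,y\rangle\geq\max(x,y)$, so this tree is as
required.

\section{Monotone norms for rewrite systems}\label{sec:trs}
Let $B\subseteq\N^2$ be recursively enumerable. We call a set $W\subseteq\N$
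{\em $B$-free} if $(a,b)\notin B$ for all $a,b\in W$. In this section we
construct a system $R_B$ whose monotone norms correspond to the infinite
$B$-free sets. Trees will be a special case.

We first put the machine that recognises $B$ into a convenient form.

\begin{definition}
A {\em counter system} of dimension $m\geq4$ is a finite set of
{\em transitions} $(\lambda,\rho,Z)$, with $\lambda,\rho\in\N^m$ and
$Z\subseteq\{1,\ldots,m\}$, such that $\lambda$ and $\rho$ vanish on $Z$ and
\[ \rho_1+\cdots+\rho_m=\lambda_1+\cdots+\lambda_m+1. \]
The transition leads from $v+\lambda$ to $v+\rho$, for every $v\in\N^m$ that
vanishes on $Z$. A vector is {\em final} if its first $m-1$ entries are zero.
The system {\em accepts} $(a,b)$ if a final vector is reachable from
$(a,b,1,0,\ldots,0)$.
\end{definition}

\begin{lemma}\label{lem:counter}
From an index of $B$ one can compute a counter system that accepts exactly the
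pairs in $B$.
\end{lemma}
\begin{proof}
Take a register machine that halts on input $(a,b)$ exactly when $(a,b)\in B$,
and that empties all registers before it halts. Use one counter for each
register, counters $1$ and $2$ being the inputs. Use one counter for each
control state, counter $3$ being that of the initial state. The current state
is marked by a single unit. The last counter collects waste.

Every instruction moves the mark to the next state. In addition, an increment
adds one unit to its register; a decrement removes one unit from its register
and adds two to the waste; a successful zero test has its register in $Z$ and
adds one unit to the waste. One further transition removes the mark from the
halting state and adds two units to the waste. Each transition raises the total
by one, and a final vector is reached precisely when this last transition is
taken. \qed
\end{proof}

Fix such a counter system. We write $\nm{n}$ for the {\em numeral} $s^n(0)$,
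and $u(t)$ as an abbreviation of $s^4(t)$.

\begin{definition}
The {\em core system} $C_B$ consists of the rules
\begin{gather}
s(x)\to x,\qquad g(x)\to x, \label{r:sub}\\
d(s(x),y,z)\to d(x,s(y),z),\qquad d(s(x),y,z)\to d(x,y,s(z)), \label{r:d}\\
d(x,g(y),g(z))\to e(x,g(y),g(z)), \label{r:g}\\
e(u(x),s^i(y),s^j(z))\to q(s^{i+j}(x),y,z,u(0),0,\ldots,0), \label{r:e}\\
q(u(x),u^{\lambda_1}(y_1),\ldots,u^{\lambda_m}(y_m))\to
q(x,u^{\rho_1}(y_1),\ldots,u^{\rho_m}(y_m)), \label{r:q}\\
q(x,0,\ldots,0,y)\to h(y,x), \label{r:fin}\\
h(u(y),x)\to h(y,u(x)). \label{r:h}
\end{gather}
Here $q$ has arity $m+1$. There is a rule \eqref{r:e} for all
$0\leq i,j\leq3$. There is a rule \eqref{r:q} for every transition
$(\lambda,\rho,Z)$, and in it $y_j$ stands for the constant $0$ if $j\in Z$.
The system $R_B$ consists of $C_B$ and the rules
\begin{equation}
s(c(x))\to d(x,0,0),\qquad h(0,x)\to c(u(x)),\qquad c(x)\to x. \label{r:c}
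\end{equation}
\end{definition}

The first argument of $d$ is a budget of symbols $s$. Rules \eqref{r:d} spend
part of it on two inputs. Rules \eqref{r:e} and \eqref{r:q} run the counter
system, with four symbols per unit. If the run accepts, rules \eqref{r:fin} and
\eqref{r:h} recover the whole budget.

A rewrite sequence from $d(\nm{N},0,0)$ never gets that far, because
rule \eqref{r:g} does not match numerals. A norm, however, has to place each
value of $g$ somewhere among the numerals. This allows a chain of inequalities
to pass where rewriting cannot.

\begin{lemma}\label{lem:kbo}
The system $R_B$ is linear and is oriented by a kbo.
\end{lemma}
\begin{proof}
Linearity is evident. Give $s$ and $q$ weight $0$, give $0$ and $g$ weight $1$,
give $d$ and $e$ weight $m-2$, give $h$ weight $m-1$, and give $c$ weight $m$.
Use the precedence $s>d>e>q>h>c>g>0$. Both sides of each rule have the same
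variables. The rules $g(x)\to x$ and $c(x)\to x$ decrease the weight, and all
others preserve it. Among those, $s(x)\to x$ falls under the variable case,
rules \eqref{r:d}, \eqref{r:q} and \eqref{r:h} decrease the first argument, and
the remaining rules decrease the root. \qed
\end{proof}

\subsection{From a norm to a free set}
In this subsection we fix a weakly monotone interpretation, in any totally
ordered set, that is ground-compatible with $C_B$. By \eqref{r:sub} we have
$\nm0\prec\nm1\prec\cdots$. A ground term $t$ has {\em position} $n$ if
$\nm{n}\preceq t\prec\nm{n+1}$. Its {\em block} is then $\lfloor n/4\rfloor$.

\begin{lemma}\label{lem:run}
If ground terms $g(t)$ and $g(t')$ have blocks $a$ and $b$, and $(a,b)\in B$,
then
\begin{equation}
d(\nm{N+2},0,0)\succ h(0,\nm{N})\quad\text{for all sufficiently large }N.
\tag{$*$}
\end{equation}
\end{lemma}
\begin{proof}
Let the positions be $n=4a+i$ and $n'=4b+j$. Suppose that the counter system
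accepts $(a,b)$ in $k$ steps. Let $N\geq n+n'+4+4k$ and put $M=N-n-n'$. Then
\begin{align*}
d(\nm{N+2},0,0) &\succ d(\nm{M},\nm{n+1},\nm{n'+1}) && \text{by \eqref{r:d}}\\
&\succeq d(\nm{M},g(t),g(t')) && \text{by weak monotonicity}\\
&\succ e(\nm{M},g(t),g(t')) && \text{by \eqref{r:g}}\\
&\succeq e(\nm{M},\nm{n},\nm{n'}) && \text{by weak monotonicity}\\
&\succ q(\nm{M-4+i+j},\nm{4a},\nm{4b},\nm{4},0,\ldots,0) && \text{by \eqref{r:e}.}
\end{align*}
The arguments of the last term add up to $N$, and the first is at least $4k$.
So rules \eqref{r:q}, applied at the root, can follow the accepting run. They
preserve the sum of the arguments, and hence lead to a term
$q(\nm{N-4w},0,\ldots,0,\nm{4w})$. Rules \eqref{r:fin} and \eqref{r:h}, again at
the root, lead from there to $h(0,\nm{N})$. \qed
\end{proof}

We call the interpretation {\em Archimedean} if every ground term is below some
numeral. If it is a norm, then $\|\nm{n}\|\geq n$, and so it is Archimedean.
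Define
\[ t_0=g(0),\qquad t_{n+1}=g(u(t_n)). \]
The term $t_n$ has size $5n+2$.

\begin{lemma}\label{lem:extract}
Suppose that the interpretation is Archimedean.
\begin{enumerate}
\item The terms $t_n$ have blocks $a_0<a_1<\cdots$, and the ordering $\succ$
computes this sequence. For a norm, $a_n\leq\|t_n\|$.
\item If $(*)$ fails, then $\{a_0,a_1,\ldots\}$ is $B$-free.
\item If the interpretation is ground-compatible with $R_B$, then $(*)$ fails.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By \eqref{r:sub}, $t_n\succ\nm0$. So $t_n$ has a position $k$, which is found
by comparing $t_n$ with successive numerals. We have
$\nm{k+4}\preceq u(t_n)\prec t_{n+1}$, and hence $a_n<a_{n+1}$. For a norm,
$a_n\leq k\leq\|\nm{k}\|\leq\|t_n\|$.

2. Every $t_n$ has root $g$, so this follows from Lemma~\ref{lem:run}.

3. Assume $(*)$. With \eqref{r:c} we obtain
$s(c(\nm{N+2}))\succ d(\nm{N+2},0,0)\succ h(0,\nm{N})\succ c(\nm{N+4})$ for large
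$N$. So there is an $N_0$ such that
\begin{equation}
s(c(\nm{N}))\succ c(\nm{N+2})\quad\text{for all }N\geq N_0. \tag{$**$}
\end{equation}
This is the situation of Example~\ref{ex:z}. Choose $k$ with
$c(\nm{N_0})\preceq\nm{k}$. By $(**)$ and weak monotonicity of $s$, induction
gives $c(\nm{N_0+2n})\preceq\nm{k+n}$ for all $n$. The rule $c(x)\to x$ now
yields $N_0+2n<k+n$ for all $n$, which is impossible. \qed
\end{proof}

\subsection{From a free set to a norm}
For the converse we must control all the inequalities that monotonicity
implies. They allow a counter to lose part of its contents during a run, and
such a run may accept a pair outside $B$. The remedy is that a loss which
affects the run costs a whole unit of the budget. We let $s$ double its
argument, so that a unit is a factor $16$, and we give a bonus factor $16$ to
the configurations that lead to acceptance. The bonus gained by a loss then
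never exceeds its cost.

\begin{lemma}\label{lem:norm}
If $W$ is an infinite $B$-free set, then $R_B$ has a monotone norm. If $B$ is
decidable, $W$ computes such a norm, uniformly.
\end{lemma}
\begin{proof}
Let $W=\{w_1<w_2<\cdots\}$. For a positive integer $y$ put
$\ell(y)=\lfloor\log_{16}y\rfloor$ and $\hat y=16^{\ell(y)}$. Multiplying $y$ by
$16$ adds $1$ to $\ell(y)$ and multiplies $\hat y$ by $16$.

Let $\beta(x,y_1,\ldots,y_m)$ be $16$ if a final vector is reachable from
$(\ell(y_1),\ldots,\ell(y_m))$ in at most $\ell(x)$ steps, and $1$ otherwise.
Let $\chi(a,b)$ be $16$ if $(a,b)\in B$, and $1$ otherwise. Put
\[
\mu(y,z)=\max\{\chi(\lfloor n/4\rfloor,\lfloor n'/4\rfloor)\cdot2^{n+n'}
\mid n,n'\in\N,\ 2^n\leq y,\ 2^{n'}\leq z\}.
\]
We interpret the symbols in the positive integers by
\begin{gather*}
0_{\N}=1,\qquad s_{\N}(x)=2x,\qquad c_{\N}(x)=5x,\qquad g_{\N}(x)=2^{4w_x+3},\\
d_{\N}(x,y,z)=8xyz+x,\qquad e_{\N}(x,y,z)=5x\,\mu(y,z)+3xyz,\\
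q_{\N}(x,y_1,\ldots,y_m)=5\,\beta(x,y_1,\ldots,y_m)\,x\,\hat y_1\cdots\hat y_m
+x\,y_1\cdots y_m+x,\\
h_{\N}(y,x)=80\,x\hat y+y.
\end{gather*}
If $B$ is decidable, all these functions except $g_{\N}$ are computable, and
$W$ computes $g_{\N}$.

Monotonicity is clear except for $q_{\N}$. Its second summand is strictly
increasing in every argument, so it suffices that the first is non-decreasing.
The factor $\beta$ is non-decreasing in $x$. If $y_j$ increases and $\ell(y_j)$
does not, the first summand is unchanged. If $\ell(y_j)$ increases, then
$\hat y_j$ is multiplied by at least $16$, while $\beta$ is divided by at most
$16$.

We now check the rules.

{\em Rules \eqref{r:sub} and \eqref{r:d}.} We have $2x>x$ and
$g_{\N}(x)\geq2^{4x-1}>x$. Both rules \eqref{r:d} give $16xyz+2x>16xyz+x$.

{\em Rule \eqref{r:g}.} Let $Y=2^{4a+3}$ and $Y'=2^{4b+3}$, with $a,b\in W$, be
the two values of $g_{\N}$. Consider $n\leq4a+3$ and $n'\leq4b+3$ for which the
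factor $\chi$ in the definition of $\mu$ equals $16$. Since $(a,b)\notin B$, we
must have $n\leq4a-1$ or $n'\leq4b-1$, and so $16\cdot2^{n+n'}\leq YY'$. It
follows that $\mu(Y,Y')\leq YY'$. Hence
$e_{\N}(x,Y,Y')\leq8xYY'<d_{\N}(x,Y,Y')$.

{\em Rules \eqref{r:e}.} Put $a=\ell(y)$, $b=\ell(z)$ and $\kappa=2^{i+j}$. The
choice $n=4a+i$, $n'=4b+j$ shows that
$\mu(2^iy,2^jz)\geq\chi(a,b)\,\kappa\hat y\hat z$. So the left-hand side is at
least
\[ 80\,\chi(a,b)\,\kappa x\hat y\hat z+48\,\kappa xyz. \]
On the right-hand side, $\beta$ refers to the vector $(a,b,1,0,\ldots,0)$, and
therefore $\beta\leq\chi(a,b)$. So the right-hand side is at most
\[ 80\,\chi(a,b)\,\kappa x\hat y\hat z+16\,\kappa xyz+\kappa x, \]
which is smaller.

{\em Rules \eqref{r:q}.} Since $1+\sum\lambda_j=\sum\rho_j$, the second summands
of the two sides agree, and the first summands agree apart from the factor
$\beta$. The vector $v=(\ell(y_1),\ldots,\ell(y_m))$ vanishes on $Z$, so the
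transition leads from $v+\lambda$ to $v+\rho$. The left-hand side allows one
more step than the right-hand side. Thus $\beta=16$ on the right implies
$\beta=16$ on the left. The third summand decreases from $16x$ to $x$.

{\em Rule \eqref{r:fin}.} The vector on the left is final, so $\beta=16$. We get
$80x\hat y+xy+x>80x\hat y+y$.

{\em Rule \eqref{r:h}.} We get $1280\,x\hat y+16y>1280\,x\hat y+y$.

{\em Rules \eqref{r:c}.} We get $10x>9x$, $80x+1>80x$ and $5x>x$. \qed
\end{proof}

\subsection{Norms and paths}
The two directions combine into the main result of this section.

\begin{theorem}\label{thm:trs}
From a decision procedure for a tree $T$ one can compute a linear rewrite
system $R_T$, oriented by a kbo, with the following properties.
\begin{enumerate}
\item Every path of $T$ computes a monotone norm for $R_T$.
\item Every weakly monotone norm that is ground-compatible with $R_T$ computes
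a path $\pi$ of $T$, and $\pi(n)\leq\|t_{n+1}\|$ for all $n$.
\end{enumerate}
Both computations are uniform.
\end{theorem}
\begin{proof}
Give the empty sequence the code $0$. If $\sigma$ has code $a$, give $\sigma$
followed by $x$ the code $\langle a,x\rangle+1$. This coding is a bijection,
and we write $\sigma_a$ for the sequence with code $a$. The entries of
$\sigma_a$, and the codes of its proper prefixes, are smaller than $a$.

Let $(a,b)\notin B$ hold exactly when $\sigma_a$ and $\sigma_b$ both lie in $T$
and one is a prefix of the other. Then $B$ is decidable. Put $R_T=R_B$; this
system is linear and oriented by a kbo, by Lemma~\ref{lem:kbo}.

The codes of the prefixes of a path form an infinite $B$-free set, so
Lemma~\ref{lem:norm} gives the first property. For the second,
Lemma~\ref{lem:extract} provides a $B$-free set $\{a_0<a_1<\cdots\}$. Each
$\sigma_{a_n}$ lies in $T$ and is a proper prefix of $\sigma_{a_{n+1}}$. The
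union of these sequences is a path $\pi$. The value $\pi(n)$ is an entry of
$\sigma_{a_{n+1}}$, so $\pi(n)\leq a_{n+1}\leq\|t_{n+1}\|$. \qed
\end{proof}

For any system, a violation of monotonicity or compatibility involves only
finitely many function values. Its monotone norms, suitably coded, are
therefore the paths of a computable tree. So Theorem~\ref{thm:trs} describes
the difficulty of finding norms exactly.

\begin{corollary}\label{cor:complete}
The $\omega$-termination problem is $\Sigma^1_1$-complete. The existence of a
computable monotone norm is $\Sigma^0_3$-complete. Both statements remain true
for linear systems oriented by a kbo.
\end{corollary}
\begin{proof}
Being a monotone norm for $R$ is a $\Pi^0_1$ condition on finitely many
functions, so the first problem is $\Sigma^1_1$. The second asks for indices of
total functions that satisfy this condition, so it is $\Sigma^0_3$. Hardness
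follows from Theorem~\ref{thm:trs} with (T1) and (T2). \qed
\end{proof}

\begin{corollary}\label{cor:growth}
There is a linear system that is oriented by a kbo and has a monotone norm, and
such that for each of its monotone norms the function $n\mapsto\|t_n\|$
eventually dominates every hyperarithmetical function. The same growth is
forced on all weakly monotone norms that are ground-compatible with it.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:trs} to the tree of (T4). \qed
\end{proof}

Intermediate levels of difficulty occur as well.

\begin{example}
Let $k$ be a computable function and let $T$ consist of its prefixes. Then $R_T$
has a computable monotone norm, but all its monotone norms satisfy
$\|t_{n+1}\|\geq k(n)$.

Next, let $T$ be a tree given by (T3). Then $\emptyset^{(\gamma)}$ computes a
monotone norm for $R_T$, and every such norm computes $\emptyset^{(\gamma)}$.
For $\gamma=1$ we obtain a system for which finding a norm is equivalent to
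solving the halting problem. In each case the ordering of Lemma~\ref{lem:kbo}
proves termination by inspection of the rules.
$\hfill\Box$\end{example}

\section{The results for logic programs}\label{sec:lp}
The leading examples of~\cite{DS} use path orderings, together with
interargument relations expressed in the same ordering. We show that this
combination already leads to the full difficulty of the previous section.

For a computable tree $T$, let $B$ be the relation from the proof of
Theorem~\ref{thm:trs}. Let $\hi$ and $\lo$ be new constants, and let $P_T$ be
the program
\begin{eqnarray*}
&& p(\hi,X)\leftarrow p(\lo,d(X,0,0)).\\
&& p(\lo,l)\leftarrow p(\lo,r).\qquad\qquad
   \mbox{(one clause for each rule $l\to r$ of $C_B$)}\\
&& p(\lo,h(0,X))\leftarrow\num(X),\ p(X,s(s(X))).\\
&& \num(0).\\
&& \num(s(X))\leftarrow\num(X).
\end{eqnarray*}
We call the three kinds of clauses for $p$ the {\em entry}, {\em core} and
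{\em exit} clauses.

\begin{theorem}\label{thm:lp}
The program $P_T$ has the following properties.
\begin{enumerate}
\item It is order-acceptable by an lpo. The only interargument relation needed
is $\{\num(t)\mid\lo\lpo t\}$.
\item Every LD-derivation from a ground atom of size $n$ has length $O(n)$.
\item Every path of $T$ computes a monotone level mapping for $P_T$.
\item Every weakly monotone level mapping for $P_T$, given with its norm,
computes a path $\pi$ of $T$, and $\pi(n)\leq\|t_{n+1}\|$ for all $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Treat atoms as terms, with the precedence
\[ p>\num>\hi>\lo>d>e>q>h>g>s>0. \]
This lpo orients $C_B$. Rules \eqref{r:sub} pass to a subterm, rules
\eqref{r:d}, \eqref{r:q} and \eqref{r:h} decrease the first argument, and the
others decrease the root. In \eqref{r:d}--\eqref{r:h}, the arguments on the
right are built from $g$, $s$, $0$ and variables of the left-hand side, so they
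are smaller than the left-hand side. Hence the core clauses decrease. The entry
clause decreases because $\hi>\lo$ and $p$ has the highest precedence, and the
recursive clause for $\num$ clearly decreases. The constant $\lo$ is greater
than every numeral, so the stated relation is valid. Under this relation the
exit clause decreases in the first argument of $p$, and its head is greater
than $s(s(X))$.

2. A derivation for $p$ may begin with the entry clause, and then uses core
clauses. These rewrite the second argument at its root. There are first at most
$n$ steps by \eqref{r:sub}. After them the root can only move forward in the
list $d,e,q,h$. Rules \eqref{r:d}--\eqref{r:h} preserve the number of
occurrences of $s$, and each of \eqref{r:d}, \eqref{r:q} and \eqref{r:h} removes
some from the first argument. So each of these three phases has at most $n$
steps. The exit clause calls $\num$, which takes at most $n+1$ steps. If that
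call succeeds, the remaining atom has a numeral as its first argument and
matches no clause head. For queries to $\num$ the bound is clear.

3. Take the norm of Lemma~\ref{lem:norm}, with $\|\lo\|=1$ and $\|\hi\|=2$. Put
\[
\num_{\N}(y)=y,\qquad p_{\N}(1,y)=1+y,\qquad p_{\N}(x,y)=x+10y\quad(x\geq2).
\]
These functions are strictly increasing in each argument. The core clauses and
the recursive clause for $\num$ decrease by Lemma~\ref{lem:norm}. Let $x$ be the
value of $X$. The entry clause gives $2+10x>1+9x$. The head of the exit clause
has level $80x+2$, and both its body atoms have level at most $41x$.

4. The core clauses give $|p(\lo,l\theta)|>|p(\lo,r\theta)|$ for all ground
instances. Since $p_{\N}$ is non-decreasing, $\|l\theta\|>\|r\theta\|$. Thus the
norm is ground-compatible with $C_B$. Suppose that $(*)$ holds, and take $N$ so
large that the inequality in $(*)$ holds and $\nm{N}\succeq\hi$. As
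$P_T\models\num(\nm{N})$, the entry and exit clauses give
\begin{align*}
|p(\hi,\nm{N+2})| &> |p(\lo,d(\nm{N+2},0,0))| \geq |p(\lo,h(0,\nm{N}))|\\
&> |p(\nm{N},\nm{N+2})| \geq |p(\hi,\nm{N+2})|,
\end{align*}
a contradiction. So $(*)$ fails. Parts 1 and 2 of Lemma~\ref{lem:extract} now
yield the path, as in the proof of Theorem~\ref{thm:trs}. \qed
\end{proof}

\begin{corollary}
For programs and queries as in Section~\ref{sec:prel}, the existence of a
monotone level mapping is $\Sigma^1_1$-complete, and so is the existence of a
weakly monotone one. Hardness holds already for programs that are
order-acceptable by an lpo and have derivations of linear length. One such
program has a monotone level mapping, while for each of its weakly monotone
level mappings the function $n\mapsto\|t_n\|$ eventually dominates every
hyperarithmetical function.
\end{corollary}
\begin{proof}
The conditions on a level mapping are arithmetical in its functions, so both
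problems are $\Sigma^1_1$. The rest follows from Theorem~\ref{thm:lp} with (T1)
and (T4). \qed
\end{proof}

\section{Orderings of bounded type}\label{sec:ord}
Between norms and arbitrary well-orders lies a scale of methods, graded by order
type. A lexicographic combination of $n$ monotone norms has type $\omega^n$, and
interpretations in the ordinals below $\varepsilon_0$ have been
automated~\cite{ZWM}. We now classify the whole scale.

\begin{definition}
An {\em algebra for $R$} is a monotone interpretation in a well-ordered set that
is compatible with $R$. Its {\em type} is the order type of that set. A system
that has an algebra is {\em totally terminating}~\cite{FZ}.
\end{definition}

In an algebra, $f_A(x_1,\ldots,x_n)\geq x_i$ always holds, because a strictly
increasing map of a well-order into itself lowers no element~\cite{FZ}.

A {\em total simplification ordering} is a strict total ordering on ground terms
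that is closed under contexts and makes every term greater than its proper
subterms. Let $\Lambda$ be the small Veblen ordinal, which is computable. We use
the following facts~\cite{Schmidt,DO}; see also~\cite{Lepper}.
\begin{description}
\item[(O1)] Every total simplification ordering over a finite signature is a
well-order of type less than $\Lambda$.
\item[(O2)] For every $\alpha<\Lambda$, some lpo on the ground terms of a finite
signature has type greater than $\alpha$.
\end{description}

Lemma~\ref{lem:extract} applies to every Archimedean interpretation. Our plan is
to add rules that a norm can satisfy, but that force a non-Archimedean algebra
to have a very large type. For $k\geq1$, let $f$ be a new symbol of arity $k+2$
and write $\mathbf{x}$ for $x_1,\ldots,x_k$. The system $E_k$ consists of the
following rules, where $1\leq i\leq k$:
\begin{gather}
f(\mathbf{x},0,z)\to s(z), \label{r:f1}\\
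f(\mathbf{x},s(y),z)\to f(\mathbf{x},0,f(\mathbf{x},y,z)), \label{r:f2}\\
f(x_1,\ldots,x_{i-1},s(x_i),x_{i+1},\ldots,x_k,0,z)\to
f(x_1,\ldots,x_i,z,\ldots,z). \label{r:f3}
\end{gather}

\begin{lemma}\label{lem:ack}
The interpretation $0_{\N}=1$, $s_{\N}(x)=2x$ in the positive integers extends to
a computable monotone norm for $E_k$.
\end{lemma}
\begin{proof}
Define $f_{\N}(v)$ by recursion along the lexicographic ordering of the
$(k+2)$-tuples $v$. Let it be the least positive integer that exceeds
\begin{itemize}
\item $f_{\N}(v')$ for every $v'\neq v$ with $v'\leq v$ componentwise, and
\item the value of the right-hand side of every rule, under every assignment
that gives the arguments of its left-hand side the values $v$.
\end{itemize}
Each rule has at most one such assignment, and it can be computed from $v$.
Every occurrence of $f$ on the right is then evaluated at a lexicographically
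smaller tuple, because $1\leq y<2y$ in \eqref{r:f2} and $x_i<2x_i$ in
\eqref{r:f3}. So the recursion defines a total computable function. The first
item makes it monotone, and the second makes it compatible. \qed
\end{proof}

\begin{lemma}\label{lem:amp}
For every $\alpha<\Lambda$ there is a $k$ such that every algebra for
$E_k\cup\{s(x)\to x\}$ of type at most $\alpha$ is Archimedean.
\end{lemma}
\begin{proof}
By (O2), choose a signature with precedence $\varphi_0<\varphi_1<\cdots$ whose
lpo has type greater than $\alpha$. Let $k$ exceed all its arities. Let $A$ be an
algebra for $E_k\cup\{s(x)\to x\}$ that is not Archimedean. Then some
$\Omega\in A$ lies above all numerals. We embed the chosen lpo into $A$, which
shows that $A$ has type greater than $\alpha$. We omit the subscript $A$.

For $v\in A^k$ put $H_v(z)=f(v,0,z)$. By \eqref{r:f1}, $H_v(z)>s(z)>z$. By
\eqref{r:f2} and induction on $n$,
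\[ H_v^{n+1}(\Omega)\leq f(v,\nm{n},\Omega)\leq f(v,\Omega,\Omega). \]
Since $A$ is well-ordered, the increasing sequence $H_v^n(\Omega)$ has a least
upper bound $F(v)$ in $A$, and $F(v)\leq f(v,\Omega,\Omega)$. The function $F$
has two properties.
\begin{description}
\item[(a)] $F(v)$ is greater than $\Omega$ and than every $v_j$. Moreover,
$x<F(v)$ implies $s(x)<F(v)$.
\item[(b)] Suppose that $v'$ and $v$ agree before position $i$, that
$s(v'_i)\leq v_i$, and that $v'_j<F(v)$ for all $j>i$. Then $F(v')<F(v)$.
\end{description}
For (a), both $\Omega$ and $v_j$ are at most $H_v(\Omega)$, which is below
$F(v)$. If $x<F(v)$, then $x\leq H_v^n(\Omega)$ for some $n$, and so
$s(x)<H_v^{n+1}(\Omega)<F(v)$. For (b), choose $z=H_v^n(\Omega)$ with
$z\geq v'_j$ for all $j>i$. Then $z\geq\Omega$, and \eqref{r:f3} gives
\begin{align*}
F(v') &\leq f(v',\Omega,\Omega)\leq f(v_1,\ldots,v_{i-1},v'_i,z,\ldots,z)\\
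&< f(v_1,\ldots,v_{i-1},s(v'_i),v_{i+1},\ldots,v_k,0,z)\leq H_v(z)<F(v).
\end{align*}

Map the ground terms of the chosen signature into $A$ by
\[
J(\varphi_j(\tau_1,\ldots,\tau_n))=F(\nm{j},J(\tau_1),\ldots,J(\tau_n),0,\ldots,0).
\]
We show by induction on the definition of the lpo that $\tau\lpo\tau'$ implies
$J(\tau)>J(\tau')$. If an argument of $\tau$ is greater than or equal to $\tau'$,
this follows from (a) and the induction hypothesis.

Otherwise $\tau$ is greater than all arguments of $\tau'$. Let $v$ and $v'$ be
the tuples in the definitions of $J(\tau)$ and $J(\tau')$. All entries of $v'$
are below $F(v)$: the images of arguments by the induction hypothesis, and the
numerals by (a). If the root of $\tau$ has higher precedence, then
$s(v'_1)\leq v_1$ and (b) applies. If the roots agree, let $\tau_i\lpo\tau'_i$ be
the first differing arguments. Then $J(\tau'_i)<J(\tau_i)$ by the induction
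hypothesis, so $s(J(\tau'_i))<J(\tau_i)$ by (a). Now (b) applies at position
$i+1$. \qed
\end{proof}

\begin{theorem}\label{thm:ord}
Fix an infinite ordinal $\alpha$, and consider the problem whether a given
rewrite system has an algebra of type at most $\alpha$.
\begin{enumerate}
\item If $\alpha<\Lambda$, the problem is $\Sigma^1_1$-complete. Moreover, there
is an $\omega$-terminating system none of whose algebras of type at most
$\alpha$ induces a hyperarithmetical ordering on ground terms.
\item If $\alpha\geq\Lambda$, the problem coincides with total termination and
is $\Pi^0_1$-complete. Moreover, every totally terminating system has an algebra
of type less than $\Lambda$ that is computable from the halting problem.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Fix a computable well-ordering of $\N$ of type $\alpha$. The problem asks for
a non-empty subset of it, and functions on that subset, satisfying arithmetical
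conditions. So it is $\Sigma^1_1$.

Take $k$ from Lemma~\ref{lem:amp}, and consider $R_T\cup E_k$ for a computable
tree $T$. If $T$ has a path, this system is $\omega$-terminating, because the
norms of Lemmas~\ref{lem:norm} and~\ref{lem:ack} agree on the shared symbols $0$
and $s$. Conversely, any algebra for it of type at most $\alpha$ is Archimedean.
By Lemma~\ref{lem:extract}, its ordering on ground terms computes an infinite
$B$-free set, and hence a path of $T$. Both claims now follow, from (T1) and
(T4) respectively.

2. Given an algebra for $R$, compare ground terms by their values, and break ties
by a fixed lpo. The result is a total simplification ordering that orients all
ground instances of $R$. Conversely, by (O1), every such ordering turns the set
of ground terms into an algebra for $R$ of type less than $\Lambda$. So the
problem coincides with total termination, and with the existence of such an
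ordering.

Introduce a propositional variable for each ordered pair of ground terms. The
conditions on the ordering then form a set of propositional formulas that can be
enumerated from $R$. By compactness, its satisfiability is a $\Pi^0_1$ property.
If it is satisfiable, an oracle for the halting problem can fix the variables
one by one while preserving satisfiability. This gives the required algebra.

For hardness, take a Turing machine. Let $B=\N^2$ if it halts on the empty tape,
and $B=\emptyset$ otherwise. An index of $B$ can be computed from the machine.
Add to $R_B$ the rules
\[ u(0)\to g(0),\qquad c(s(s(x)))\to s(c(x)). \]
If the machine does not halt, use the norm of Lemma~\ref{lem:norm} with $W=\N$.
It is compatible with the new rules, since $16>8$ and $20x>10x$. Suppose that the
machine halts and that the extended system has an algebra. Then
$\nm0\prec g(0)\prec\nm4$, so $g(0)$ has block $0$, and Lemma~\ref{lem:run} gives
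$(*)$. Together with \eqref{r:c} this implies $(**)$, which contradicts the
second new rule. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}
De Schreye and Serebrenik~\cite{DS} observed that a simple ordering can take the
place of a complicated level mapping. For monotone norms and level mappings we
have shown how large this gain can be. A Knuth--Bendix ordering, or a path
ordering with one interargument relation, may prove termination where monotone
norms exist but all lie beyond the hyperarithmetical hierarchy. No class of
computable functions therefore captures the method of monotone norms.

The closest earlier results concern undecidability. Zantema~\cite{Zantema95}
proved it for total termination, and Geser~\cite{Geser} for $\omega$-termination
of totally terminating systems. Geser, Middeldorp, Ohlebusch and
Zantema~\cite{GMOZ} extended such results through the termination hierarchy. The
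existence of polynomial, and even of linear, interpretations is undecidable as
well~\cite{MM,MMT}, but these two problems are arithmetical. Endrullis, Geuvers,
Simonsen and Zantema~\cite{EGSZ} found a $\Pi^1_1$-complete problem in
termination analysis, the finiteness of dependency pair problems. It concerns
infinite rewrite sequences, whereas the systems $R_T$ all terminate for a
decidable reason.

Several ingredients of our proofs come from other work. The obstruction of
Example~\ref{ex:z} is from~\cite{Zantema94}, and making such an obstruction
depend on a computation is the approach of~\cite{Geser}. Running a counter
machine on a budget, so that losses cannot go unpunished, is a technique from
the theory of lossy machines~\cite{Mayr}. Infinite $B$-free sets are a form of
the infinite clique problem for computable graphs, whose
$\Sigma^1_1$-completeness is well known~\cite{HH}. Lemma~\ref{lem:amp} builds on
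the classical idea of extending Ackermann-style recursion to the
ordinals~\cite{DT}. The upper bound in the second part of Theorem~\ref{thm:ord}
combines compactness with the well-foundedness of simplification orderings, a
combination also used in~\cite{EFR}. The new content of that theorem is its first
part.

Our results concern a single interpretation, in a totally ordered set, for the
whole program. They do not cover matrix interpretations, or methods that first
decompose the call graph and measure the parts separately. The construction also
needs symbols with many arguments. We leave open whether $\omega$-termination
remains $\Sigma^1_1$-complete for string rewriting, or for a single rule.

\begin{thebibliography}{99}
\bibitem{AP} K.~R. Apt and D.~Pedreschi. Studies in pure Prolog: termination. In
{\em Computational Logic, Symposium Proceedings}. Springer, 1990.
\bibitem{BN} F.~Baader and T.~Nipkow. {\em Term Rewriting and All That}.
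Cambridge University Press, 1998.
\bibitem{CR} D.~Cenzer and J.~B. Remmel. Index sets for $\Pi^0_1$ classes.
{\em Annals of Pure and Applied Logic}, 93, 1998.
\bibitem{DS} D.~De~Schreye and A.~Serebrenik. Acceptability with general
orderings. In {\em Computational Logic: Logic Programming and Beyond}, LNCS 2407.
Springer, 2002.
\bibitem{DDV} S.~Decorte, D.~De~Schreye, and H.~Vandecasteele. Constraint-based
termination analysis of logic programs. {\em ACM TOPLAS}, 21(6), 1999.
\bibitem{DO} N.~Dershowitz and M.~Okada. Proof-theoretic techniques for term
rewriting theory. In {\em Proc.\ LICS}, 1988.
\bibitem{DT} J.~Doner and A.~Tarski. An extended arithmetic of ordinal numbers.
{\em Fundamenta Mathematicae}, 65, 1969.
\bibitem{EFR} J.~Endrullis, M.~C.~F. Ferreira, and F.~van Raamsdonk. On the
modularity of total termination. arXiv:2612.24581, 2026.
\bibitem{EGSZ} J.~Endrullis, H.~Geuvers, J.~G. Simonsen, and H.~Zantema. Levels
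of undecidability in rewriting. {\em Information and Computation}, 209, 2011.
\bibitem{FZ} M.~C.~F. Ferreira and H.~Zantema. Total termination of term
rewriting. {\em Applicable Algebra in Engineering, Communication and Computing},
7, 1996.
\bibitem{Geser} A.~Geser. Omega-termination is undecidable for totally
terminating term rewriting systems. {\em Journal of Symbolic Computation}, 23,
1997.
\bibitem{GMOZ} A.~Geser, A.~Middeldorp, E.~Ohlebusch, and H.~Zantema. Relative
undecidability in term rewriting I: the termination hierarchy. {\em Information
and Computation}, 178, 2002.
\bibitem{HH} T.~Hirst and D.~Harel. Taking it to the limit: on infinite variants
of NP-complete problems. {\em Journal of Computer and System Sciences}, 53, 1996.
\bibitem{Hofbauer} D.~Hofbauer. Termination proofs by multiset path orderings
imply primitive recursive derivation lengths. {\em Theoretical Computer Science},
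105, 1992.
\bibitem{JM} C.~G. Jockusch and T.~G. McLaughlin. Countable retracing functions
and $\Pi^0_2$ predicates. {\em Pacific Journal of Mathematics}, 30, 1969.
\bibitem{Lepper} I.~Lepper. {\em Simplification Orders in Term Rewriting:
Derivation Lengths, Order Types, and Computability}. PhD thesis, Universit\"at
M\"unster, 2001.
\bibitem{Mayr} R.~Mayr. Undecidable problems in unreliable computations.
{\em Theoretical Computer Science}, 297, 2003.
\bibitem{MM} F.~Mitterwallner and A.~Middeldorp. Polynomial termination over $\N$
is undecidable. In {\em Proc.\ FSCD}, LIPIcs 228, 2022.
\bibitem{MMT} F.~Mitterwallner, A.~Middeldorp, and R.~Thiemann. Linear
termination over $\N$ is undecidable. arXiv:2307.14805, 2023.
\bibitem{Polytool} M.~T. Nguyen, D.~De~Schreye, J.~Giesl, and P.~Schneider-Kamp.
Polytool: polynomial interpretations as a basis for termination analysis of logic
programs. {\em Theory and Practice of Logic Programming}, 11(1), 2011.
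\bibitem{Sacks} G.~E. Sacks. {\em Higher Recursion Theory}. Springer, 1990.
\bibitem{Schmidt} D.~Schmidt. {\em Well-Partial Orderings and Their Maximal Order
Types}. Habilitationsschrift, Universit\"at Heidelberg, 1979.
\bibitem{Weiermann} A.~Weiermann. Termination proofs for term rewriting systems
by lexicographic path orderings imply multiply recursive derivation lengths.
{\em Theoretical Computer Science}, 139, 1995.
\bibitem{ZWM} H.~Zankl, S.~Winkler, and A.~Middeldorp. Beyond polynomials and
Peano arithmetic---automation of elementary and ordinal interpretations.
{\em Journal of Symbolic Computation}, 69, 2015.
\bibitem{Zantema94} H.~Zantema. Termination of term rewriting: interpretation and
type elimination. {\em Journal of Symbolic Computation}, 17, 1994.
\bibitem{Zantema95} H.~Zantema. Total termination of term rewriting is
undecidable. {\em Journal of Symbolic Computation}, 20, 1995.
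\end{thebibliography}
\end{document}
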